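# A Short Proof of the Exponential Capacity of Dynamic Energy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax hidden layer allows an associative memory to hold exponentially many patterns. Karuvally, Lertsaroj, Sejnowski and Siegelmann used such a layer for sequences in their Exponential Dynamic Energy Network (EDEN). Through mean-field, Gaussian and logistic approximations, they obtained the capacity law $k(\epsilon,\delta)\gamma^{N-1}$ for $N$ feature neurons. We prove this law with one application of Chebyshev's inequality. Once the softmax denominator is cleared, retrieval is a threshold condition on a single sum, and all but at most three pairs of its terms are independent. The proof gives the upper and lower bounds together, covers all positive interaction strengths, and identifies $k=\epsilon/(1-\epsilon)$. As in the original derivation, the law concerns the fixed point map evaluated at the target memory. A separate argument shows that, at small tolerances, exact fixed points have capacity of order $\gamma^N/N$.

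## 1 Introduction

A basic question about any model of memory is how much it can hold before its contents interfere. For Hopfield's network [2], the answer is at most linear in the number of neurons. Later work developed the model in two ways. One sharpened the interactions, which raised the capacity to a polynomial [3] and then to an exponential [4, 5]. The other added delayed asymmetric interactions, which move the state from one memory to the next [6, 7]. Chaudhry et al. [8] combined the two ideas in discrete time. EDEN [1] combines them in continuous time, using a slow population that reshapes the energy of a fast one.

The difficulty in computing these capacities is the crosstalk, a sum of exponentially many terms of very unequal size. For a static binary network, Demircigil et al. [4] control it rigorously with large deviation estimates. For sequences, the exponential capacities in [1, 8] rest on approximations. The derivation in [1] replaces the softmax denominator by its mean, the retrieval error by a Gaussian, and the Gaussian distribution function by a logistic curve. It then solves a quadratic equation for the square root of the capacity. We know of no other derivation of EDEN's capacity law.

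None of these four steps is needed. We show that (1) retrieval is exactly a linear inequality in the crosstalk weights, (2) the mean and variance of one sum determine the capacity, including its constant, and (3) asking for an exact fixed point keeps the exponential base but costs a factor of order $N$. The whole proof of the capacity law is Appendix A, and it does not use (3).

Several ingredients come from earlier work. The relative weights and their first two moments appear in [1]. Lucibello and Mézard [9] treat static softmax crosstalk as a random energy model [10], where first and second moment arguments are standard, and find exponential rates for Gaussian and spherical patterns. For an oscillator network, Guo and Pasqualetti [11] rewrite softmax recognition as the bound $\epsilon/(1-\epsilon)$ on the total competing weight. Our linear inequality is a signed version of that step. The independence of sign products along a forest is the familiar change of variables for an Ising model on a tree. Locating a fixed point in an invariant neighborhood of a memory follows Ramsauer et al. [5].

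## 2 Results

### 2.1 The network and its capacity

The memories $\xi^{(\mu)}\in\{\pm1\}^N$ are independent and uniform. They form a cycle of length $P\ge3$, so Greek indices are read modulo $P$. The feature neurons $v$, hidden neurons $h$ and slow neurons $s$ obey

$$
\mathcal T_f\,\dot v=\frac{\sum_\mu \xi^{(\mu)}e^{h_\mu}}{\sum_\mu e^{h_\mu}}-v,\qquad
h_\mu=a\langle \xi^{(\mu)},v\rangle+b\langle \xi^{(\mu-1)},s\rangle,\qquad
\mathcal T_d\,\dot s=v-s. \tag{1}
$$

Here $a,b>0$. In the notation of [1], $a=\alpha_s=\alpha r$ and $b=\alpha_c=\alpha$.

Capacity is measured at a transition, with the slow population held at the preceding memory. By cyclic symmetry we take the target to be $\xi^{(0)}$ and set $s=\xi^{(-1)}$. The fast equation then reads $\mathcal T_f\dot v=F(v)-v$, where $F(v)$ is the softmax average in (1).

The retrieved bit analyzed in [1, Appendix E.2] is $F_i$ evaluated at the target, with neuron $i$ left out of the overlaps. We call it $\hat v_i$. Write $\circ$ for the coordinatewise product, and put

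$$
x^\mu=\xi^{(\mu)}\circ\xi^{(0)},\qquad y^\mu=\xi^{(\mu-1)}\circ\xi^{(-1)}.
$$

Dividing every softmax weight by that of the target gives

$$
\hat v_i\,\xi^{(0)}_i=\frac{1+\sum_{\mu\ne0}x^\mu_i\,w_\mu}{1+\sum_{\mu\ne0}w_\mu},
\qquad
w_\mu=\prod_{j\ne i}e^{a(x^\mu_j-1)+b(y^\mu_j-1)}. \tag{2}
$$

The capacity at accuracy $\epsilon$ and bit error rate $\delta$ is

$$
C(N,\epsilon,\delta)=\max\Big\{P:\ \Pr\big[\hat v_i\,\xi^{(0)}_i\ge1-\epsilon\big]\ge1-\delta\Big\}. \tag{3}
$$

### 2.2 The capacity law is asymptotically exact

**Theorem 1.** *For all $a,b>0$ and $\epsilon,\delta\in(0,1)$, as $N\to\infty$,*

$$
\boxed{\,C(N,\epsilon,\delta)=\Big(\frac{\epsilon}{1-\epsilon}+o(1)\Big)\gamma^{N-1},\qquad
\gamma=\frac{e^a\,e^b}{\cosh a\,\cosh b}.\,}
$$

This is Equation (10) of [1], with its constant identified. The idea is that the retrieval condition in (3) is equivalent to

$$
\sum_{\mu\ne0}(1-\epsilon-x^\mu_i)\,w_\mu\le\epsilon .
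$$

The left side has mean $(1-\epsilon)(P-1)\gamma^{-(N-1)}$, and its variance is exponentially smaller than its mean. Retrieval therefore stops when the mean passes $\epsilon$ (proof in Appendix A).

The theorem includes the range $\gamma>2$. The cycle can then be longer than $2^N$, because independent memories may repeat and a hidden neuron responds to a pair of consecutive memories.

### 2.3 Exact fixed points have the same exponential base

In [1], the readout (2) stands in for a solution of $v^*=F(v^*)$. We can measure the effect of this substitution. Let $C^*(N,\epsilon,\delta)$ be the supremum of those $P$ for which a fixed point $v^*$ can be chosen, as a function of the memories, so that

$$
\Pr\big[v^*_i\,\xi^{(0)}_i\ge1-\epsilon\big]\ge1-\delta\quad\text{for every } i. \tag{4}
$$

**Theorem 2.** *Fix $a,b>0$ and $\epsilon,\delta\in(0,1)$. For all large $N$,*

$$
C^*(N,\epsilon,\delta)\ge\frac{\delta}{4ea}\,\frac{\gamma^N}{N}.
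$$

*Put $q=1-\tanh a$ and $\epsilon_0=\min\{q/8,\ q^2/(64a)\}$. If $\epsilon+2\delta<\epsilon_0$, then also, for all large $N$,*

$$
C^*(N,\epsilon,\delta)\le1+\frac{16}{aq^2}\,\frac{\gamma^N}{N}.
$$

At small tolerances, the base $\gamma$ is thus correct under both readings of the capacity law. The constant prefactor is correct for the readout from which it was derived, and false for exact fixed points. The reason is feedback: errors of order $1/N$ in each of $N$ neurons already multiply the crosstalk by a constant (proof in Appendix B).

## 3 Discussion

The shape of the crosstalk distribution plays no part in EDEN's capacity law. At the critical load the relevant sum converges to a constant, so a variance bound locates the threshold from both sides. This also explains why $\delta$ is absent from the limiting prefactor. The cyclic order makes the crosstalk terms dependent, but it adds at most three covariances to the calculation.

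**Limitations.** Like the capacity calculation in [1], both theorems concern one transition, independent Rademacher memories, and a slow population fixed at the preceding memory. They do not assert that the coupled system (1) traverses the entire cycle at these loads. Capacity is measured against the number of feature neurons, and the network still has one hidden neuron per memory. We do not revisit the escape times or the linear reference network of [1].

## Appendix A. Capacity

### A.1 Moments

**Lemma.** *Let $g$ be a real function on $\{\pm1\}^N\times\{\pm1\}^N$, and let $\mathbb E g$ denote its uniform average. Then $S=\sum_{\mu\ne0}g(x^\mu,y^\mu)$ satisfies*

$$
\mathbb E S=(P-1)\,\mathbb E g,\qquad \operatorname{Var}S\le4(P-1)\,\mathbb E g^2 .
$$

*Proof.* Draw each product of two memories as an edge between their indices. The products along a forest are independent and uniform. Indeed, the memory at a leaf enters only one product, which is therefore uniform given the others, and we can delete the leaf and repeat.

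Let $A$ be a set of indices containing $0$. As $\mu$ runs over $A\setminus\{0\}$, the $x^\mu$ form a star on $A$ and the $y^\mu$ form a star on the shifted set $A-1$. The two stars make a forest whenever they share at most one vertex.

This holds for $A=\{0,\mu\}$ because $P\ge3$, which gives the mean. It holds for $A=\{0,\mu,\nu\}$ unless these three indices are consecutive. So at most three unordered pairs of terms are dependent. Each has covariance at most $\mathbb E g^2$, and hence $\operatorname{Var}S\le(P-1+6)\,\mathbb E g^2\le4(P-1)\,\mathbb E g^2$. ∎

### A.2 Proof of Theorem 1

For independent uniform signs $x,y$, the factor $e^{a(x-1)+b(y-1)}$ has mean and second moment

$$
\frac{(1+e^{-2a})(1+e^{-2b})}{4}=\frac1\gamma,\qquad
\frac{(1+e^{-4a})(1+e^{-4b})}{4}=:\frac\rho\gamma . \tag{5}
$$

Comparing the two gives $\rho<1$. Put $n=N-1$, $\lambda=(P-1)\gamma^{-n}$ and $k=\epsilon/(1-\epsilon)$.

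Clearing the denominator in (2) shows that

$$
\hat v_i\,\xi^{(0)}_i\ge1-\epsilon
\quad\Longleftrightarrow\quad
S:=\sum_{\mu\ne0}(1-\epsilon-x^\mu_i)\,w_\mu\le\epsilon .
$$

The coefficient $1-\epsilon-x_i^\mu$ has mean $1-\epsilon$ and second moment at most $2$. It is independent of $w_\mu$, which omits coordinate $i$. The Lemma and (5) give

$$
\mathbb E S-\epsilon=(1-\epsilon)(\lambda-k),\qquad \operatorname{Var}S\le8\lambda\rho^{n}.
$$

Fix $t\in(0,1)$ and suppose $|\lambda-k|\ge tk$. By Chebyshev's inequality and $\lambda\le|\lambda-k|+k$,

$$
\Pr\big[\,|S-\mathbb ES|\ge|\epsilon-\mathbb ES|\,\big]
\le\frac{8\lambda\rho^n}{(1-\epsilon)^2(\lambda-k)^2}
\le\frac{16\,\rho^n}{\epsilon(1-\epsilon)\,t^2}.
$$

This bounds the probability of failure when $\lambda\le(1-t)k$, and the probability of success when $\lambda\ge(1+t)k$. The right side does not depend on $P$ and is less than $\min\{\delta,1-\delta\}$ for large $N$. For such $N$,

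$$
(1-t)\,k\gamma^{n}\le C(N,\epsilon,\delta)\le1+(1+t)\,k\gamma^{n}.
$$

Since $\gamma>1$ and $t$ is arbitrary, the theorem follows. ∎

## Appendix B. Exact Fixed Points

We prove Theorem 2. All $N$ coordinates now enter the weights, so define

$$
W_\mu=\prod_{j=1}^N e^{a(x^\mu_j-1)+b(y^\mu_j-1)},\qquad
\Lambda=(P-1)\gamma^{-N},\qquad
d^\mu=\mathbf 1-x^\mu\in\{0,2\}^N .
$$

Describe the state by its error $u=\mathbf 1-v\circ\xi^{(0)}$. Then $e^{h_\mu-h_0}=W_\mu e^{a\langle d^\mu,u\rangle}$, and the equation $v=F(v)$ becomes

$$
u=G(u):=\frac{\sum_{\mu\ne0}d^\mu\,W_\mu e^{a\langle d^\mu,u\rangle}}{1+Z(u)},
\qquad
Z(u)=\sum_{\mu\ne0}W_\mu e^{a\langle d^\mu,u\rangle}. \tag{6}
$$

Brouwer's theorem states that a continuous map of a closed bounded box into itself has a fixed point. Since $G$ takes values in $[0,2]^N$, fixed points exist and all lie in that box. A bar will denote the average of the $N$ coordinates of a vector.

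### B.1 Lower bound

Suppose $\Lambda\le\delta/(4eaN)$. The Lemma gives $\mathbb EZ(0)=\Lambda$, so by Markov's inequality $Z(0)<1/(4eaN)$ with probability at least $1-\delta$.

On the box $B=[0,1/(2aN)]^N$ we have $a\langle d^\mu,u\rangle\le1$. On the event above, every $u\in B$ therefore satisfies

$$
0\le G_j(u)\le2Z(u)\le2eZ(0)<\frac1{2aN}\quad\text{for all } j .
$$

Thus $G$ has a fixed point in $B$. Choose it on this event, and choose any fixed point otherwise. Condition (4) holds once $N\ge1/(2a\epsilon)$. Taking $P=1+\lfloor\delta\gamma^N/(4eaN)\rfloor$ proves the bound. ∎

### B.2 Upper bound

Suppose $\Lambda\ge16/(aq^2N)$. We show that, with probability $1-o(1)$ uniformly in such $P$, every fixed point has $\bar u>\epsilon_0$. This suffices, because (4) would give $\mathbb E\bar u\le\epsilon+2\delta<\epsilon_0$.

*Two estimates at the target.* Under the probability measure with density $\gamma^NW_\mu$, the coordinates of $d^\mu$ are independent, with mean $2e^{-2a}/(1+e^{-2a})=q$. By the Lemma and (5), the sum $Z_j=\sum_{\mu\ne0}d^\mu_jW_\mu$ has mean $q\Lambda$ and variance at most $16\Lambda\rho^N$. Chebyshev's inequality and a union bound give

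$$
Z_j\ge q\Lambda/2\quad\text{for all } j, \tag{7}
$$

except with probability at most $64N\rho^N/(q^2\Lambda)\le4aN^2\rho^N$.

Call an index $\mu\ne0$ *near* if $\bar d^{\mu}<q/2$. Hoeffding's inequality [12] states that an average of $N$ independent $[0,2]$-valued variables falls at least $t$ below its mean with probability at most $e^{-Nt^2/2}$. Applied under the measure above, it gives $\mathbb E\sum_{\mu\text{ near}}W_\mu\le\Lambda e^{-Nq^2/8}$. By Markov's inequality,

$$
\sum_{\mu\text{ near}}W_\mu\le\Lambda e^{-Nq^2/16}, \tag{8}
$$

except with probability at most $e^{-Nq^2/16}$.

*No fixed point has small error.* Assume (7) and (8), and suppose that $u=G(u)$ and $\bar u\le\epsilon_0$. Then $a\langle d^\mu,u\rangle\le2aN\epsilon_0\le Nq^2/32$, so the near indices contribute at most $\Lambda e^{-Nq^2/32}$ to $Z(u)$. On the other hand, $Z(u)\ge Z(0)\ge Z_1/2\ge q\Lambda/4$. For large $N$, the remaining indices thus carry at least half of $Z(u)$. Averaging (6) over coordinates yields

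$$
\bar u\ge\frac q4\cdot\frac{Z(u)}{1+Z(u)} .
$$

Since $\bar u\le q/8$, this forces $Z(u)\le1$, and hence $Z(u)\le8\bar u/q$. But $e^z>z$ and (7) give

$$
Z(u)>a\sum_j u_jZ_j\ge\frac{aq\Lambda N}{2}\,\bar u\ge\frac{8\bar u}{q},
$$

a contradiction. ∎
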